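# A Short Proof of the Revenue Guarantee for Approximate Bid Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Muñoz Medina and Vassilvitskii showed that a bid predictor with small squared loss can be turned into reserve prices that collect nearly the whole mean bid. Their proof rests on Lagrangian duality for an optimization problem over quantile functions. We replace that argument with a one-line integral: price at an offset below the mean, and average over the offset. We also shorten the clustering analysis by comparing the algorithm with a uniform grid of predictions. This gives a self-contained proof of their main theorem, with the coefficient of the prediction error improved from 2 to its optimal value 1.

## 1 Introduction

A seller who can predict a bid still has to decide how much to charge. Underestimating the bid slightly costs little, but overestimating it slightly costs the entire sale. It is therefore not obvious how much revenue an accurate predictor is worth.

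Muñoz Medina and Vassilvitskii (2017), henceforth MV, answer this question with an algorithm that groups auctions by predicted bid and posts the empirically best price in each group. Their main theorem bounds the lost revenue by the spread of the bids within groups, and bounds that spread by the squared loss of the predictor.

The hard step concerns a single bid distribution. If it has mean $B$ and variance $\sigma^2$, and the best price earns $R$, then

$$(B-R)^3\le 3B\sigma^2. \tag{1}$$

MV reach (1) by expressing moments through quantile functions, posing an optimization problem in $L^2[0,1]$, deriving its dual, and evaluating a dual solution. This yields an exponential inequality, which they expand to third order. We prove (1) directly, without any of these steps.

### 1.1 Related Work

The theory of optimal reserves for a known distribution goes back to Myerson (1981). Mohri and Muñoz Medina (2014) study learning reserves from features. Nedelec et al. (2020) survey the area, including MV's guarantee.

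A second line of work considers pricing when only the mean and variance are known. Azar and Micali (2013) analyze a single price below the mean using Chebyshev-type bounds. Kos and Messner (2015) and Carrasco et al. (2018) find the optimal random price. Its guarantee, in the form given by Giannakopoulos et al. (2019), is the equality case of MV's exponential inequality. Chen et al. (2021) solve such problems by minimax duality and a geometric argument. These exact solutions offer another route to (1), but one must still solve the extremal problem and then expand the answer.

Our method is closest to work that integrates the inequality $p\Pr(b\ge p)\le R$ over prices. Tamuz (2013) does so, after taking logarithms, to compare revenue with the geometric mean. Elmachtoub et al. (2021) do so to obtain bounds in terms of the mean absolute deviation. The idea of averaging over prices is thus not ours. We also take from MV the offset estimate behind their warmup (their Lemma 1), and their uses of the Hölder, triangle and Hoeffding inequalities.

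**Our results.** We show that the offset estimate already implies (1), with the sharp constant, when it is integrated against a linear weight. We also remove MV's comparison with an optimal clustering of the bids. Their proof passes through eight auxiliary statements (Lemmas 2–4, Propositions 1–2, Theorem 4 and Corollaries 2–3 of the arXiv version). Ours uses one lemma and a few standard inequalities, and gives a stronger bound (Theorem 1). The appendices are not needed for the proof.

## 2 Setup

Let $D$ be a distribution of feature–bid pairs $(x,b)\in\mathcal X\times[0,1]$. Fix a predictor $h\colon\mathcal X\to[0,1]$ with squared loss $\eta^2=\mathbb E[(h(x)-b)^2]$. For an i.i.d. sample $(x_1,b_1),\dots,(x_m,b_m)$ from $D$, write

$$\widehat B=\frac1m\sum_{i=1}^m b_i,\qquad \widehat\eta^{\,2}=\frac1m\sum_{i=1}^m\big(h(x_i)-b_i\big)^2 .$$

The empirical *separation* of a reserve function $r\colon\mathcal X\to[0,1]$ is the part of the mean bid that it fails to collect:

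$$\widehat S(r)=\widehat B-\frac1m\sum_{i=1}^m r(x_i)\,\mathbf 1_{b_i\ge r(x_i)} .$$

The randomness of the sample enters only through the inequality of Hoeffding (1963). It states that an average of $m$ i.i.d. variables in $[0,1]$ exceeds its mean by more than $\epsilon>0$ with probability at most $e^{-2m\epsilon^2}$. Hence, for $\delta\in(0,1)$, with probability at least $1-\delta$,

$$\widehat\eta^{\,2}\le\eta^2+\sqrt{\frac{\log(1/\delta)}{2m}} . \tag{2}$$

## 3 Warmup

Consider a single random bid $b\in[0,1]$ with mean $B$ and variance $\sigma^2$. Let $R=\max_{p\in[0,1]}p\Pr(b\ge p)$ and $S=B-R$. A buyer never pays more than the bid, so $0\le S\le B$.

For an offset $t\in[0,B]$, the price $B-t$ is rejected exactly when $B-b>t$. Therefore

$$R\ge(B-t)\big(1-\Pr(B-b>t)\big)\ge B-t-B\Pr(B-b>t),$$

that is,

$$S\le t+B\Pr(B-b>t). \tag{3}$$

Applying Chebyshev's inequality at the best single offset, $t=2S/3$, gives $S^3\le\frac{27}{4}B\sigma^2$. This has the right form and the wrong constant. The loss arises because Chebyshev's inequality cannot be tight at all offsets at once. In Section 5 we use all the offsets in $[0,S]$ together.

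## 4 Results Overview

### 4.1 Algorithm Description

Thresholds $0=t_0<\dots<t_k=1$ cut $[0,1]$ into the intervals $[t_0,t_1],(t_1,t_2],\dots,(t_{k-1},t_k]$. Their preimages under $h$ form a partition $\mathcal C=\{C_1,\dots,C_k\}$ of $\mathcal X$, which we call an *interval partition*. Let $G(h,k)$ be the class of functions $\mathcal X\to[0,1]$ that are constant on each cluster of some such partition.

Suppose $C_j$ contains $m_j$ sample points, and put $w_j=m_j/m$. Let $\widehat\sigma_j$ and $\sigma_j^h$ be the standard deviations of the bid and of the prediction under the uniform distribution on those points. Sums over $j$ omit clusters with $m_j=0$. Define

$$\Phi(\mathcal C)=2\sum_j m_j\widehat\sigma_j,\qquad\text{so that}\qquad \frac{\Phi(\mathcal C)}{2m}=\sum_j w_j\widehat\sigma_j .$$

MV's algorithm, RIC-$h$, is as follows. Ties are broken arbitrarily.

1. Choose an interval partition $\mathcal C^h$ that minimizes $\sum_j w_j\sigma_j^h$.
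2. For each cluster, choose $p_j\in[0,1]$ that maximizes $p\cdot|\{i: x_i\in C_j^h,\ b_i\ge p\}|$.
3. Return the function $r_k$ equal to $p_j$ on $C_j^h$.

**Theorem 1.** *For every $k\ge1$ and every sample, $r_k\in G(h,k)$ and*

$$\widehat S(r_k)\le(3\widehat B)^{1/3}\Big(\frac{\Phi(\mathcal C^h)}{2m}\Big)^{2/3}\le(3\widehat B)^{1/3}\Big(\frac1{2k}+\widehat\eta\Big)^{2/3}. \tag{4}$$

*For $\delta\in(0,1)$, with probability at least $1-\delta$, the right-hand side is at most*

$$(3\widehat B)^{1/3}\Bigg(\frac1{2k}+\Big(\eta^2+\sqrt{\frac{\log(1/\delta)}{2m}}\Big)^{1/2}\Bigg)^{2/3}. \tag{5}$$

This implies MV's Theorem 2, which has a factor 2 in front of $(\eta^2+\cdots)^{1/2}$ in (5).

Our statement corrects three slips in the printed one. Appendix B shows that the theorem would be false without each correction.

- The exponent $2/3$ on the middle term of (4) is missing from their Theorem 2. It appears in their Corollary 3.
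- Their equation (2) gives two formulas for $\Phi$ that differ by a factor $\sqrt2$. We use the second, as does their Lemma 2.
- Their definition of $G(h,k)$ confines each price to an interval between thresholds. Neither their algorithm nor their proof of the growth-function bound uses this restriction, and we omit it.

## 5 Bounding Separation

We return to the single distribution of Section 3.

**Lemma 1.** $S^3\le3B\sigma^2$.

*Proof.* Multiply (3) by $2t$ and integrate over $t\in[0,S]$:

$$S^3\;\le\;\frac23S^3+B\int_0^\infty 2t\Pr\big(|B-b|>t\big)\,dt\;=\;\frac23S^3+B\sigma^2 .$$

The last step is the identity $\sigma^2=\mathbb E\int_0^{|B-b|}2t\,dt$. ∎

### 5.1 Partition of $\mathcal X$

Let $\widehat B_j$ be the mean of the sample bids in $C_j^h$. The price $p_j$ is optimal for the uniform distribution on these bids, so by Lemma 1 its separation there is at most $(3\widehat B_j)^{1/3}\widehat\sigma_j^{2/3}$. Hölder's inequality gives

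$$\widehat S(r_k)\le\sum_j w_j(3\widehat B_j)^{1/3}\widehat\sigma_j^{2/3}\le\Big(3\sum_j w_j\widehat B_j\Big)^{1/3}\Big(\sum_j w_j\widehat\sigma_j\Big)^{2/3}.$$

Since $\sum_jw_j\widehat B_j=\widehat B$, this is the first inequality of (4).

## 6 Clustering Algorithm

It remains to bound $\sum_jw_j\widehat\sigma_j$. We use twice that a standard deviation is at most the root mean square distance to any constant.

For the thresholds $t_j=j/k$, every prediction lies within $1/(2k)$ of the midpoint of its interval, so every $\sigma^h_j$ is at most $1/(2k)$. This partition is a candidate in step 1. The chosen partition $\mathcal C^h$ therefore satisfies

$$\sum_jw_j\sigma_j^h\le\frac1{2k}.$$

Let $\|\cdot\|_j$ denote the root mean square over the sample points in $C_j^h$, and let $\mu_j$ be their mean prediction. By the triangle inequality,

$$\widehat\sigma_j\le\|b-\mu_j\|_j\le\sigma_j^h+\|b-h\|_j .$$

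Averaging over clusters and applying Cauchy–Schwarz, we get

$$\frac{\Phi(\mathcal C^h)}{2m}=\sum_jw_j\widehat\sigma_j\le\frac1{2k}+\Big(\sum_jw_j\|b-h\|_j^2\Big)^{1/2}=\frac1{2k}+\widehat\eta .$$

This gives the second inequality of (4), and (5) follows from (2). Finally, $r_k\in G(h,k)$ by construction. Theorem 1 is proved. ∎

## 7 Conclusion

The guarantee for RIC-$h$ does not require the exact trade-off between revenue and variance. Averaging the elementary offset estimate already gives the sharp cubic bound. Comparing with a grid of predictions, rather than a clustering of bids, charges the prediction error once instead of twice. As $k$ and $m$ grow, the resulting bound tends to $(3B\eta^2)^{1/3}$ in place of $(12B\eta^2)^{1/3}$, where $B=\mathbb E[b]$, and this constant is optimal.

## Appendix A: The Exponential Bound

MV's exponential inequality (their Theorem 4) is of independent interest, and it too follows from one integral. The computation amounts to averaging revenue over prices with weight $(c-p)/p$, the shape of the lottery of Carrasco et al. (2018).

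**Proposition 1.** *In the notation of Section 3, if $R>0$ then $\sigma^2\ge2R^2e^{S/R}-B^2-R^2$.*

*Proof.* Let $c=Re^{S/R}\ge R$. Since $\Pr(b<p)\ge1-R/p$,

$$\begin{aligned}\sigma^2+(c-B)^2=\mathbb E[(c-b)^2]&\ge\int_R^c2(c-p)\Pr(b<p)\,dp\\&\ge\int_R^c2(c-p)\Big(1-\frac Rp\Big)dp=c^2-R^2-2cR\log\frac cR .\end{aligned}$$

Substituting $R\log(c/R)=B-R$ gives $\sigma^2\ge2cR-B^2-R^2$. ∎

## Appendix B: Lower Bounds

**The constants.** MV discuss tightness using a truncated equal-revenue distribution. The following variant has polynomial moments. Let $U$ be uniform on $[0,1]$, let $0<\epsilon<1$, and set $b=\min(1,\,1-\epsilon+U)$. Then $\Pr(b\ge p)=\min(1,\,2-\epsilon-p)$ for $p\in[0,1]$, and

$$B=1-\frac{\epsilon^2}2,\qquad\sigma^2=\frac{\epsilon^3}3-\frac{\epsilon^4}4,\qquad R=\Big(1-\frac\epsilon2\Big)^2,\qquad S=\epsilon-\frac{3\epsilon^2}4 .$$

Thus $S^3/(3B\sigma^2)\to1$ as $\epsilon\to0$.

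Now let $\mathcal X$ be a single point and $h\equiv B$. For every $k$ there is just one nonempty cluster. By the law of large numbers and the Glivenko–Cantelli theorem, almost surely as $m\to\infty$,

$$\widehat S(r_k)\to S,\qquad\widehat B\to B,\qquad\frac{\Phi(\mathcal C^h)}{2m}\to\sigma,\qquad\widehat\eta\to\sigma .$$

So the constant 3 in the first inequality of (4) cannot be lowered. Taking $k$ large shows that the coefficient of $\widehat\eta$ cannot be lowered either.

**The corrections.** In the same example $S\sim\epsilon$, while the middle term of (4) without its exponent would be $O(\epsilon^{3/2})$. The exponent is therefore necessary. MV's other formula for $\Phi$ is

$$\sum_j\Big(\sum_{i,i':\,x_i,x_{i'}\in C_j}(b_i-b_{i'})^2\Big)^{1/2}=\sqrt2\sum_jm_j\widehat\sigma_j .$$

Using it would amount to replacing 3 by $3/2$, which the example rules out.

For the restriction on prices, take $k=2$ and a sample in which the pair $(h(x),b)$ takes exactly the two values $(\frac14,1)$ and $(\frac34,\frac12)$. The algorithm separates them and posts the prices $1$ and $\frac12$. A function whose prices lie in their own intervals is nondecreasing in $h$, so it cannot equal this output.

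**Interval partitions.** MV's Lemma 3 uses the optimality of $\mathcal C^h$ against a partition chosen from the bids, which need not be an interval partition. Step 1 does not guarantee this. For example, take $k=2$ and predictions $\frac14$, $\frac34$ and nine copies of $\frac12$. Grouping the two extremes together gives $\sum_jm_j\sigma_j^h=\frac12$, whereas every interval partition gives at least $\frac34$. Section 6 avoids the issue, since it compares $\mathcal C^h$ only with an interval partition.
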